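\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ef}{E_{\mathrm F}}
\newcommand{\Ec}{E_{\mathrm C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\nm}[1]{\bigl\|#1\bigr\|}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sD}{\mathsf D}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

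\title{\Large\textbf{Entanglement cost of imperfect quantum depolarization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entanglement cost of a finite-dimensional mixed state is known mainly when one subsystem is a qubit or the support is restricted. If both local dimensions exceed two, a small perturbation takes a state outside the reach of such results. We prove that the entanglement cost equals the entanglement of formation on an open set of entangled $d\times d$ states, for every $d\ge2$. This set contains a ball around every full-rank entangled state that saturates the entangled-fraction bound on the entanglement of formation, and around every tensor product of such states. All full-rank entangled isotropic states and two-qubit Bell-diagonal states qualify. The perturbation needs no symmetry and may correlate the tensor factors. For one factor, the radius is at least a universal power of the smaller of its least eigenvalue and its entanglement of formation. On these balls the entanglement of formation is strongly superadditive with any finite-dimensional partner. The proof combines a sharp entangled-fraction inequality, a description of its near-equality cases, and a local entropy bound that is uniform in the partner. We also obtain the parallel and sequential costs of every channel sufficiently close to a product of depolarizing channels, each noisy but not entanglement breaking.
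\end{abstract}

{\small\tableofcontents}

\section{Introduction}

The entanglement cost $\Ec$ measures the entanglement that two parties must spend per copy to prepare many copies of a state by local operations and classical communication. It is the regularization of the entanglement of formation $\Ef$~\cite{HHT}, and it can be strictly smaller than $\Ef$~\cite{Shor,Hastings}. Fang~\cite{Fang} proved that $\Ec=\Ef$ for the two-qubit states that saturate the entangled-fraction bound, among them the Bell-diagonal states, and enclosed the cost of qudit isotropic states in a narrow interval. Equality has since been proved for all two-qubit states~\cite{Dong,Lin}, for all qubit--qudit states~\cite{AF,Goel}, and for states that have rank two or are supported on vectors of Schmidt rank at most two~\cite{ZW}. Further exact results place other restrictions on the support~\cite{VDC,Tang,ZF,XWang}. When both local dimensions are at least three, these results and their tensor products cover a set of measure zero. In those dimensions we know of no earlier result that determines the cost on an open set of entangled states.

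We give such a result in every dimension. Let $\rho_0$ be a tensor product of one or more full-rank entangled states, each of which saturates the entangled-fraction bound on $\Ef$. The factors may be isotropic states of any dimension, or any full-rank entangled states in Fang's class. We prove that \emph{every} state $\rho$ with $\|\rho-\rho_0\|_1\le\nu^C$ satisfies $\Ec(\rho)=\Ef(\rho)$, and that $\Ef$ is strongly superadditive on every extension of $\rho$ (Theorem~\ref{thm:main}). Here $C$ is a universal constant, and $\nu$ is the product, over the factors, of the smaller of the least eigenvalue and $\Ef$. The theorem thus allows slightly biased noise, a source that is not quite maximally entangled, and weak crosstalk between pairs. For $d\ge3$, the tolerated bias of the noise stays bounded below as the noise strength tends to zero (Corollary~\ref{cor:noise}).

As in Ref.~\cite{Fang}, we work with affine lower bounds on the entropy. We first prove the sharp entangled-fraction bound in all dimensions, in the presence of an arbitrary second pair (Theorem~\ref{thm:fraction}). The proof integrates a second derivative along a segment, a method used for Schatten norms by Ball, Carlen and Lieb~\cite{BCL} and by Ricard and Xu~\cite{RX}. This bound is exact only on a null set of entangled states, so two more steps are needed. A remainder term shows that near equality forces the first pair to be almost pure (Proposition~\ref{prop:rigid}). We then show that, for an almost pure pair, any remaining correlation with the second pair carries an entropy penalty that does not depend on the size of the second pair (Lemma~\ref{lem:local}). This last step is related to the local additivity theorem of Gour and Friedland~\cite{GF}. Their neighborhood depends on both factors, whereas regularization requires uniformity in one of them.

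The same conclusion reaches channel simulation. Every channel sufficiently close to a product of depolarizing channels, each noisy but not entanglement breaking, has parallel and sequential costs given by a single-letter formula (Corollary~\ref{cor:channel}).

\section{Preliminaries}
\label{sec:prelim}

This section fixes notation and reduces additivity to a property of affine bounds.

\paragraph{Notation.}
Dimensions are finite and entropies are in nats. We identify a bipartite vector $\sum X_{ij}\ket i\ket j$ with the matrix $X$. We write $\ip XY=\tr X^\dagger Y$ and $|X|=(X^\dagger X)^{1/2}$. The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the Hilbert--Schmidt, trace and operator norms. Put
\begin{equation}
\gamma(x):=x^2\ln x^2,\qquad G(X):=\tr\gamma(|X|),\qquad S[X]:=\gamma(\|X\|)-G(X).
\end{equation}
Then $S[X]$ is homogeneous of degree two and equals the entanglement entropy when $\|X\|=1$. Left and right multiplication are $\sL_PX=PX$ and $\sR_QX=XQ$. For a matrix $T$ and for $P,Q\ge0$ with $\|P\|=\|Q\|=1$, define
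\begin{equation}
\Omega(T;P,Q):=\nm{|T^\dagger|-\|T\|P}^2+\nm{|T|-\|T\|Q}^2 .
\end{equation}
A vector on $AA':BB'$ is a block matrix $M=\sum_{ij}\ket i\bra j\otimes M_{ij}$, and an operator on $A'B'$ acts on each block separately. We often abbreviate the index $(i,j)$ to $e$.

\paragraph{Isotropic states and the entangled fraction.}
Let $\Phi$ be the projector onto the maximally entangled vector $I/\sqrt d$. The isotropic state $\rho_{p,d}=(1-p)\Phi+pI/d^2$ is entangled and of full rank for $0<p<d/(d+1)$. For $1/d\le f\le1$, set
\begin{equation}
b:=\sqrt{\frac{d(1-f)}{d-1}},\qquad a:=\frac{\sqrt{df}-b}{d},\qquad R_d(f):=-(d-1)\gamma(a)-\gamma(a+b).
\label{eq:ab}
\end{equation}
These numbers satisfy
\begin{equation}
da+b=\sqrt{df},\qquad da^2+2ab+b^2=1,
\label{eq:abid}
\end{equation}
and $a>0$ when $f>1/d$. Hence $aI+b\proj0$ is a unit vector with fidelity $f$ to $\Phi$ and entropy $R_d(f)$. Put $R_d=0$ on $[0,1/d]$, and let $\check R_d$ be the convex envelope of $R_d$ on $[0,1]$. Terhal and Vollbrecht~\cite{TV} proved the entangled-fraction bound $\Ef(\rho)\ge\check R_d(\tr\rho\Phi)$, with equality for isotropic states.

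Let $\cS_d$ be the set of entangled $d\times d$ states that attain equality after a suitable local unitary. By Wootters' formula~\cite{Wootters}, $\cS_2$ consists of the entangled states in the exact class of Ref.~\cite{Fang}, so it contains all entangled Bell-diagonal states. For $\rho\in\cS_d$ of full rank, define
\begin{equation}
\nu(\rho):=\min\{\lambda_{\min}(\rho),\Ef(\rho)\}\in(0,d^{-2}].
\end{equation}

\paragraph{Entanglement cost and strong superadditivity.}
We use $\Ec(\rho)=\lim_n\Ef(\rho^{\otimes n})/n$~\cite{HHT}. Call a state $\rho$ on $AB$ \emph{strongly superadditive} if, for all $A',B'$ and all states $\xi$ on $AA':BB'$ with $\xi_{AB}=\rho$,
\begin{equation}
\Ef(\xi)\ge\Ef(\rho)+\Ef(\xi_{A'B'}).
\label{eq:ssa}
\end{equation}
Applying this to one copy at a time and using subadditivity gives, for every bipartite state $\sigma$,
\begin{equation}
\Ec(\rho)=\Ef(\rho),\qquad \Ec(\rho\otimes\sigma)=\Ef(\rho)+\Ec(\sigma).
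\label{eq:cost}
\end{equation}

\paragraph{Stable minorants.}
We use the dual approach of Audenaert and Braunstein~\cite{AB}. A Hermitian operator $K$ on $AB$ is a \emph{minorant} if $\ip X{KX}\le S[X]$ for all $X$, or equivalently if $\tr K\rho\le\Ef(\rho)$ for all states $\rho$. It \emph{supports} $\Ef$ at $\rho$ if equality holds there. Since $\Ef$ is convex and continuous, it is the supremum of these affine bounds, and every full-rank state has a supporting minorant.

For a pure state $\psi$ on $AA':BB'$ with matrix $M$, define
\begin{equation}
\Delta(\psi):=S(\psi_{AA'})-\Ef(\psi_{A'B'})=-\sup_{K'}\bigl[G(M)+\ip M{K'M}\bigr],
\label{eq:Delta}
\end{equation}
where $K'$ ranges over the minorants on $A'B'$. A Hermitian $K$ is \emph{stable} if $\Delta(\psi)\ge\tr K\psi_{AB}$ for all $A'$, $B'$ and $\psi$. Taking $A'B'$ trivial shows that a stable operator is a minorant. Averaging over an optimal decomposition of a mixed state $\xi$ shows that a stable $K$ satisfies
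\begin{equation}
\Ef(\xi)\ge\tr K\xi_{AB}+\Ef(\xi_{A'B'}).
\label{eq:mixed}
\end{equation}
Thus \emph{a state with a stable supporting minorant is strongly superadditive.}

We need one elementary bound, in the manner of Ref.~\cite{YHHS}. Measure $A$ in an orthonormal basis, with outcome $J$. The conditional states $\psi^j$ are pure on $A'BB'$, so $\Ef(\psi_{A'B'})\le\sum_jp_jS(\psi^j_{A'})=\sum_jp_jS(\psi^j_{BB'})$. Therefore
\begin{equation}
\Delta(\psi)\ge I(J:BB')\ge I(J:B)\ge0.
\label{eq:holevo}
\end{equation}

When estimating $\Delta$, we enlarge $A'$ or $B'$ so that all blocks are square. In Lemmas~\ref{lem:remainder} and~\ref{lem:local}, a unit vector $Y$ of $A'B'$ is extracted from $\psi$. We may assume in their proofs that $Y$ is an invertible matrix. Indeed, this can be arranged by a unitary on $A'B'$ arbitrarily close to the identity. Such a unitary leaves $\psi_{AB}$ unchanged, and both conclusions pass to the limit.

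\section{Entanglement cost from the entangled fraction}
\label{sec:fraction}

We show that the entangled-fraction bound holds in the presence of any second pair, and we describe the states for which it is nearly tight.

\subsection{A sharp lower bound in every dimension}

\begin{theorem}[Entangled-fraction bound]
\label{thm:fraction}
Let $\dim A=\dim B=d\ge2$. Every pure state $\psi$ on $AA':BB'$ satisfies
\begin{equation}
\Delta(\psi)\ge R_d(\tr\psi_{AB}\Phi).
\end{equation}
Consequently $\Ec(\rho)\ge\check R_d(\tr\rho\Phi)$ for every $d\times d$ state, and $\Ec=\Ef$ on $\cS_d$.
\end{theorem}

We expand the entropy about a multiple of the component of $\psi$ along $\Phi$. The second-order term is controlled by the logarithm of a sum of multiplication operators. The first lemma gives this expansion and is proved in Appendix~\ref{app:taylor}. The second bounds the logarithm against any minorant of the second pair.

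\begin{lemma}[Second-order bound]
\label{lem:taylor}
Let $X_0,N$ be square matrices with $X_0$ invertible. Put $X_t=X_0+tN$ and $\sA_{t,u}=u\sL_{|X_t^\dagger|}+(1-u)\sR_{|X_t|}$. Then
\begin{equation}
G(X_1)\le G(X_0)+2\operatorname{Re}\ip{X_0(I+\ln|X_0|^2)}{N}+3\|N\|^2+\mathbb E\,\ip N{2\ln(\sA_{t,u})N},
\label{eq:taylor}
\end{equation}
where $\mathbb E$ averages over $(t,u)\in[0,1]^2$ with density $2(1-t)$. The operator $\sA_{t,u}$ is positive definite for all but finitely many $t$.
\end{lemma}

\begin{lemma}[Logarithmic bound]
\label{lem:log}
Let $K'$ be a minorant on $A'B'$. Let $Z$ have square blocks $Z_e$ with respect to any orthonormal bases of $A$ and $B$. Suppose that $P,Q,E,E'$ are Hermitian and that $\sA=\sL_{I\otimes P+E}+\sR_{I\otimes Q+E'}$ is positive definite. Then
\begin{equation}
\ip Z{(2\ln\sA+K')Z}\le2\bigl(\|E\|+\|E'\|-1\bigr)\|Z\|^2+2\sum_e\|Z_e\|\tr\bigl(P|Z_e^\dagger|+Q|Z_e|\bigr).
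\label{eq:log}
\end{equation}
\end{lemma}

\begin{proof}
By continuity, assume that all blocks are invertible. Let $\sB$ act on block $e$ as left multiplication by $|Z_e^\dagger|/\|Z_e\|$. Then
\begin{equation}
\ip Z{2\ln(\sB)Z}=-\sum_eS[Z_e]\le-\ip Z{K'Z}.
\label{eq:logB}
\end{equation}
The logarithm is operator concave, so it lies below its tangent at $\sB$. Writing the derivative as in Ref.~\cite{SBT}, we have
\begin{equation}
\ln\sA\le\ln\sB-I+\int_{\mathbb R}\sB^{-(1-\ii x)/2}\,\sA\,\sB^{-(1+\ii x)/2}\,\beta(x)\,dx,
\label{eq:tangent}
\end{equation}
where $\beta(x)=\frac\pi2(1+\cosh\pi x)^{-1}$ is a probability density. Fix $x$ and put $W=\sB^{-(1+\ii x)/2}Z$. Its blocks satisfy
\[
W_eW_e^\dagger=\|Z_e\|\,|Z_e^\dagger|,\qquad W_e^\dagger W_e=\|Z_e\|\,|Z_e|.
\]
Let $W_{\cdot j}$ be the $j$th block column. Two applications of the triangle inequality give
\[
\|W^\dagger W\|=\|WW^\dagger\|\le\sum_j\|W_{\cdot j}W_{\cdot j}^\dagger\|=\sum_j\Bigl\|\sum_iW_{ij}^\dagger W_{ij}\Bigr\|\le\sum_e\|Z_e\|^2=\|Z\|^2 .
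\]
By Cauchy--Schwarz,
\[
\ip W{\sA W}\le(\|E\|+\|E'\|)\|Z\|^2+\sum_e\|Z_e\|\tr\bigl(P|Z_e^\dagger|+Q|Z_e|\bigr).
\]
Evaluate Eq.~\eqref{eq:tangent} on $Z$, and insert this bound and Eq.~\eqref{eq:logB}.
\end{proof}

Combining the two lemmas yields Theorem~\ref{thm:fraction} with a remainder, which we will need later.

\begin{lemma}[Entropy bound with a remainder]
\label{lem:remainder}
Let $\psi$ have matrix $M$, and suppose that $f=\tr\psi_{AB}\Phi$ lies in $(1/d,1)$. With $a,b$ from Eq.~\eqref{eq:ab}, define $Y$ and $Z$ by
\begin{equation}
Y=\frac1{\sqrt{df}}\sum_iM_{ii},\qquad M=aI\otimes Y+bZ.
\label{eq:YZ}
\end{equation}
Then $\|Y\|=\|Z\|=1$ and $\sum_iZ_{ii}=Y$. For all unit vectors $x,y\in\mathbb C^d$, the block $Z_{xy}=(\bra x\otimes I)Z(\ket y\otimes I)$ satisfies
\begin{equation}
\Delta(\psi)\ge R_d(f)+\tfrac12ab^2\,\Omega\bigl(Z_{xy};|Y^\dagger|,|Y|\bigr).
\label{eq:remainder}
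\end{equation}
\end{lemma}

\begin{proof}
The definition of $f$ gives $\|Y\|=1$. Equation~\eqref{eq:abid} then gives $\sum_iZ_{ii}=Y$ and $b^2\|Z\|^2=1-2a\sqrt{df}+da^2=b^2$.

Fix a minorant $K'$, and apply Lemma~\ref{lem:taylor} with $X_0=aI\otimes Y$ and $N=bZ$. Direct computation gives
\begin{align*}
G(X_0)&=d\gamma(a)+da^2G(Y),\\
2\operatorname{Re}\ip{X_0(I+\ln|X_0|^2)}N&=b\gamma'(a)+2ab\,G(Y),\\
\ip M{K'M}&=(da^2+2ab)\ip Y{K'Y}+b^2\ip Z{K'Z}.
\end{align*}
Since $G(Y)+\ip Y{K'Y}\le0$, it follows that
\begin{equation}
G(M)+\ip M{K'M}\le d\gamma(a)+b\gamma'(a)+3b^2+b^2\,\mathbb E\,\ip Z{(2\ln\sA_{t,u}+K')Z}.
\label{eq:step1}
\end{equation}

Write $|X_t^\dagger|=aI\otimes|Y^\dagger|+E_t$ and $|X_t|=aI\otimes|Y|+E_t'$. The absolute value is $1$-Lipschitz on Hermitian matrices in the Hilbert--Schmidt norm~\cite{AY}. Applied to $\left(\begin{smallmatrix}0&X_t\\X_t^\dagger&0\end{smallmatrix}\right)$, this gives $\|E_t\|^2+\|E_t'\|^2\le2t^2b^2$, and hence $\|E_t\|+\|E_t'\|\le2tb$.

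Choose row and column bases containing $x$ and $y$, and put $\Sigma=\sum_e\Omega(Z_e;|Y^\dagger|,|Y|)$. Expanding the squares gives
\[
\sum_e\|Z_e\|\tr\bigl(|Y^\dagger||Z_e^\dagger|+|Y||Z_e|\bigr)=2-\Sigma/2.
\]
Apply Lemma~\ref{lem:log} to $\sA_{t,u}/(a+tb)$ and integrate over $u$. Since $a+tb\le1$,
\[
\int_0^1\ip Z{(2\ln\sA_{t,u}+K')Z}\,du\le2\ln(a+tb)-2+\frac{2tb+a(2-\Sigma/2)}{a+tb}\le2\ln(a+tb)-\frac{a\Sigma}2 .
\]
Because $\gamma''(x)=6+4\ln x$, the scalar Taylor formula reads
\[
\gamma(a+b)=\gamma(a)+b\gamma'(a)+3b^2+b^2\,\mathbb E\,2\ln(a+tb).
\]
The right side of Eq.~\eqref{eq:step1} is therefore at most $-R_d(f)-ab^2\Sigma/2$. Take the supremum over $K'$ and keep one term of $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fraction}]
Lemma~\ref{lem:remainder} covers $1/d<f<1$, and Eq.~\eqref{eq:holevo} covers $f\le1/d$. If $f=1$, then $\psi$ is the product of $\Phi$ with a pure state, so $\Delta(\psi)=\ln d=R_d(1)$. It follows that $\alpha I+\lambda\Phi$ is stable whenever $\alpha+\lambda f\le R_d(f)$ on $[0,1]$. Iterating Eq.~\eqref{eq:mixed} and optimizing over these lines proves the statements about $\Ec$.
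\end{proof}

\subsection{Near equality in the entangled-fraction bound}
\label{sec:near}

The following convention keeps track of polynomial losses. Given $0<\nu\le1/4$ and $\delta\ge0$, call a quantity \emph{moderate} if its absolute value is at most $\nu^{-C}$, and \emph{small} if its absolute value is at most $\nu^{-C}\delta^{c}$. Here $C,c>0$ are universal constants that may change from line to line. In particular they do not depend on $A'$ or $B'$. Every statement involving $\delta$ assumes that $\delta\le\nu^{C'}$ for a sufficiently large universal $C'$. A small quantity can therefore be made less than any fixed power of $\nu$, and can itself take the role of $\delta$.

In this subsection, $\rho\in\cS_d$ has full rank and $\nu=\nu(\rho)$. Choose local bases in which $\Ef(\rho)=\check R_d(f_0)$, where $f_0=\tr\rho\Phi\in(1/d,1)$. Let $\alpha+\lambda f$ be a supporting line of $\check R_d$ at $f_0$, and put
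\begin{equation}
K_\rho:=\alpha I+\lambda\Phi,\qquad h_\rho(X):=S[X]-\ip X{K_\rho X}=S[X]-\alpha\|X\|^2-\frac\lambda d|\tr X|^2\ge0.
\label{eq:Krho}
\end{equation}
By Theorem~\ref{thm:fraction}, $K_\rho$ is stable, and it supports $\Ef$ at $\rho$. Evaluating the line at $1/d$ and at $1$ gives $\lambda\ge\Ef(\rho)\ge\nu$ and $\lambda(1-f_0)\le\ln d$. Since $1-f_0\ge\nu$, the numbers $d$, $\lambda$, $1/\lambda$ and $\alpha$ are moderate.

\begin{lemma}[Near equality for one pair]
\label{lem:contact}
If $\|\phi\|=1$ and $h_\rho(\phi)\le\delta$, then $h_\rho(|\phi|)\le\delta$, and $\|\phi-e^{\ii\theta}|\phi|\|$ is small for some real $\theta$. Moreover, $\phi$ is invertible and $\|\phi^{-1}\|_\infty$ is moderate. In particular, a unit vector with $h_\rho(\phi)=0$ is a positive definite matrix up to a phase.
\end{lemma}

\begin{proof}
Choose the phase so that $\tr\phi\ge0$, and write $\phi=U|\phi|$ with $U$ unitary. Since $\tr|\phi|\ge1$,
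\[
h_\rho(\phi)-h_\rho(|\phi|)=\frac\lambda d\bigl[(\tr|\phi|)^2-(\tr\phi)^2\bigr]\ge\frac\lambda d\bigl(\tr|\phi|-\tr\phi\bigr)\ge0 .
\]
Hence $h_\rho(|\phi|)\le\delta$, and
\[
\nm{\phi-|\phi|}^2\le\nm{(U-I)|\phi|^{1/2}}^2=2(\tr|\phi|-\tr\phi)\le2d\delta/\lambda.
\]
Suppose that the least eigenvalue of $|\phi|$ is at most $t\le1/4$, and increase it by $t$. The squared norm grows by at most $3t^2$, and $S[\cdot]$ grows by at most $O(t^2\ln(1/t))$. The squared trace grows by at least $2t$. Since $h_\rho\ge0$, we obtain $2\lambda t/d\le\delta+\nu^{-C}t^{3/2}$. This fails when $t$ is a sufficiently high fixed power of $\nu$, so the least eigenvalue exceeds that power.
\end{proof}

A second pair creates no new near-equality cases.

\begin{proposition}[Near equality with a second pair]
\label{prop:rigid}
Suppose that $\Delta(\psi)\le\tr K_\rho\psi_{AB}+\delta$. Then there is a positive definite matrix $\phi$ with $\|\phi\|=1$ such that $\|\phi^{-1}\|_\infty$ is moderate, while $h_\rho(\phi)$ and $\nm{\psi_{AB}-\proj\phi}_1$ are small.
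\end{proposition}

\begin{proof}
Put $f=\tr\psi_{AB}\Phi$. If $f\le1/d$, then $\Delta\ge0$ gives $h_\rho(\proj0)=-\alpha-\lambda/d\le\delta$, contrary to Lemma~\ref{lem:contact}. So $f>1/d$, and Theorem~\ref{thm:fraction} gives $h_\rho(aI+b\proj0)=R_d(f)-\alpha-\lambda f\le\delta$. By Lemma~\ref{lem:contact}, $1/a$ is moderate.

We claim that $M$ is at small distance from a vector that factorizes across $AB:A'B'$. If $b^2\le\sqrt\delta$, this follows from $\|M-aI\otimes Y\|=b$. Otherwise Lemma~\ref{lem:remainder} gives $\Omega(Z_{xy};|Y^\dagger|,|Y|)\le2\sqrt\delta/a$ for all unit $x,y$. Let $\zeta$ be the pure state with matrix $Z$, and put $\Theta=\zeta_{ABA'}-\zeta_{AB}\otimes YY^\dagger$. Then
\[
\bra{x,\bar y}\Theta\ket{x,\bar y}=Z_{xy}Z_{xy}^\dagger-\|Z_{xy}\|^2YY^\dagger .
\]
This has small trace norm, because $\|P^2-Q^2\|_1\le\|P-Q\|\,\|P+Q\|$. Polarization in $x$ and in $y$ shows that each of the $d^4$ blocks $\bra{ij}\Theta\ket{i'j'}$ has small trace norm, so $\|\Theta\|_1$ is small.

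The Alicki--Fannes continuity bound for conditional entropy~\cite{AlF} does not involve the dimension of the conditioning system. It shows that $S(AB|A')_\zeta-S(AB)_\zeta$ is small. The second term of $\Omega$ gives the same conclusion with $B'$ in place of $A'$. As $\zeta$ is pure, $S(AB|A')_\zeta+S(AB|B')_\zeta=0$. Hence $S(AB)_\zeta$ is small, and so is $1-\lambda_{\max}(\zeta_{AB})\le S(AB)_\zeta$.

It follows that $\|Z-z\otimes Y'\|$ is small for some unit vectors $z,Y'$. Summing the diagonal blocks shows that $\|Y-(\tr z)Y'\|$ is small. Thus $Y'$ is at small distance from a multiple of $Y$, and Eq.~\eqref{eq:YZ} proves the claim.

Consequently $\nm{\psi_{AB}-\proj\chi}_1$ is small for some unit vector $\chi$. On this pure state, the quantity $I(J:B)$ in Eq.~\eqref{eq:holevo} equals $S[\chi]$. By the same continuity bound, $\Delta(\psi)$ is at least $S[\chi]$ minus a small quantity. The hypothesis now shows that $h_\rho(\chi)$ is small. Apply Lemma~\ref{lem:contact} and take $\phi=|\chi|$.
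\end{proof}

\section{Entanglement cost for perturbed states}
\label{sec:perturbed}

We now pass from the sets $\cS_d$ and their tensor products to full-dimensional neighborhoods.

\subsection{Exact cost on an open set}

\begin{theorem}[Exact cost under arbitrary small perturbations]
\label{thm:main}
There is a universal constant $C$ with the following property. Let $k\ge1$, and let $\rho_i\in\cS_{d_i}$ have full rank for $i=1,\dots,k$. Put
\[
\rho_0=\rho_1\otimes\cdots\otimes\rho_k,\qquad \nu=\nu(\rho_1)\cdots\nu(\rho_k).
\]
Then every state $\rho$ on the same space with $\|\rho-\rho_0\|_1\le\nu^C$ is strongly superadditive. In particular,
\begin{equation}
\Ec(\rho)=\Ef(\rho),\qquad\Ec(\rho\otimes\sigma)=\Ef(\rho)+\Ec(\sigma)
\end{equation}
for every finite-dimensional bipartite state $\sigma$.
\end{theorem}

Write $A=A_1\cdots A_k$, $B=B_1\cdots B_k$ and $D=d_1\cdots d_k$. In the local bases of Section~\ref{sec:near}, put
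\[
K_0:=\sum_iK_{\rho_i},\qquad h(X):=S[X]-\ip X{K_0X},
\]
where the $i$th summand acts on $A_iB_i$. The words moderate and small now refer to the parameter $\nu$ of the theorem. Then $k$, $D$ and $\|K_0\|_\infty$ are moderate, and $\rho_0\ge\nu I$. A product of $k$ numbers, the $i$th of which is moderate with respect to $\nu(\rho_i)$, is moderate.

The proof has two parts: all minorants near $K_0$ are stable, and a supporting minorant at $\rho$ is near $K_0$. The first part is the substantial one, and is proved in Sections~\ref{sec:local} and~\ref{sec:stable}.

\begin{proposition}[Stability of nearby minorants]
\label{prop:stable}
The operator $K_0$ is stable. For a universal constant $C$, so is every minorant $K$ with $\|K-K_0\|_\infty\le\nu^C$.
\end{proposition}

We use the following smoothness bound in both parts. Let $\|\phi\|=1$, and let $s_0^{-1}=\|\phi^{-1}\|_\infty$ be moderate. On the ball $\|X-\phi\|\le s_0/2$, the spectrum of $X^\dagger X$ lies in $[s_0^2/4,4]$. By the holomorphic functional calculus, the first three derivatives of $h$ are moderate on this ball.

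\begin{lemma}[Location of supporting minorants]
\label{lem:support}
Let $\rho$ be a state with $\|\rho-\rho_0\|_1\le\delta$, where $\delta>0$. If $K$ is a minorant with $\tr K\rho\ge\tr K_0\rho$, then $\|K-K_0\|_\infty$ is small.
\end{lemma}

\begin{proof}
We have $K\le(\ln D)I$, $\rho\ge\nu I/2$ and $\tr[((\ln D)I-K)\rho]\le\ln D+\|K_0\|_\infty$. Hence $V=K-K_0$ has moderate norm. The hypothesis also gives $\tr V\rho_0\ge-\delta\|V\|_\infty$.

Let $\rho_0=\sum_jp_j\proj{\phi_j}$ be the product of optimal decompositions of the $\rho_i$. Since $K_{\rho_i}$ supports $\Ef$ at $\rho_i$, the function $h_{\rho_i}$ vanishes on the $i$th factor of each $\phi_j$. Thus $h(\phi_j)=0$, and $\|\phi_j^{-1}\|_\infty$ is moderate by Lemma~\ref{lem:contact}. Proposition~\ref{prop:stable} gives $h\ge0$, so the gradient of $h$ vanishes at $\phi_j$.

Because $K$ is a minorant, $\ip X{VX}\le h(X)$ for all $X$. Insert $X=(I+tV)\phi_j$ with $t=\sqrt\delta$, and average over $j$:
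\[
\tr V\rho_0+2t\tr V^2\rho_0+t^2\tr V^3\rho_0\le\nu^{-C}t^2 .
\]
Therefore $\nu\|V\|_\infty^2\le\tr V^2\rho_0$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta=\nu^C$ with $C$ large. Then $\rho$ has full rank, so it has a supporting minorant $K$, and $\tr K\rho=\Ef(\rho)\ge\tr K_0\rho$. Lemma~\ref{lem:support} and Proposition~\ref{prop:stable} show that $K$ is stable. Equations~\eqref{eq:mixed} and~\eqref{eq:cost} finish the proof.
\end{proof}

\subsection{A local entropy bound uniform in the second pair}
\label{sec:local}

The zeros of $h$ come in continuous families, so its Hessian is degenerate and cannot absorb a perturbation of $K_0$. The margin we need comes instead from the correlations with the second pair. For an invertible matrix $\phi$, define an operator on $AB$ by
\begin{equation}
\Gamma_\phi:=-2I-2\int_0^1\ln\bigl(u\sL_{|\phi^\dagger|}+(1-u)\sR_{|\phi|}\bigr)\,du.
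\label{eq:Gamma}
\end{equation}

\begin{lemma}[Local entropy bound]
\label{lem:local}
Let $\dim A=\dim B=D$, and let $\psi$ be a pure state on $AA':BB'$. Write
\[
\psi_{AB}=(1-\eps^2)\proj\phi+\rho_\perp,
\]
where $\phi$ is a unit eigenvector and $\rho_\perp$ is supported on $\phi^\perp$. Suppose that all singular values of $\phi$ are at least $s>0$, and that $0\le\eps\le2^{-25}s^4D^{-3}$. Then
\begin{equation}
\Delta(\psi)\ge(1-\eps^2)S[\phi]+\tr\Gamma_\phi\rho_\perp+\frac s{1024}\,\eps^2 .
\label{eq:local}
\end{equation}
\end{lemma}

The last term is the required margin. It rests on the following fact: a perturbation cannot leave both moduli of a matrix almost unchanged for all four phases $\ii^l$.

\begin{lemma}[Four-phase estimate]
\label{lem:phase}
Let $Y,N$ be square matrices, and put $Z_l=Y+\ii^lN$ for $l=0,1,2,3$. If $\nm{|Z_l|-|Y|}\le\eta$ and $\nm{|Z_l^\dagger|-|Y^\dagger|}\le\eta$ for all $l$, then $\|N\|\le4\eta$.
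\end{lemma}

\begin{proof}
Write $Y=U|Y|=|Y^\dagger|U$ and $Z_0=U_0|Z_0|=|Z_0^\dagger|U_0$ with $U,U_0$ unitary. Put $T=U_0-U$. Then $\|T\|_\infty\le2$, and
\begin{equation}
\nm{N-T|Y|}\le\eta,\qquad\nm{N-|Y^\dagger|T}\le\eta.
\label{eq:T}
\end{equation}
With $E_l=|Z_l^\dagger|-|Y^\dagger|$, polarization gives
\[
NY^\dagger=\frac14\sum_l\ii^{-l}Z_lZ_l^\dagger=\frac14\sum_l\ii^{-l}\bigl(|Y^\dagger|E_l+E_l|Y^\dagger|+E_l^2\bigr).
\]
Insert this into $\ip{T|Y|}N=\tr(T^\dagger NY^\dagger U)$, and use $|Y^\dagger|U=U|Y|$ in the middle term. This yields
\[
\bigl|\ip{T|Y|}N\bigr|\le\eta\nm{|Y^\dagger|T}+\eta\nm{T|Y|}+2\eta^2\le2\eta\|N\|+4\eta^2 .
\]
By Eq.~\eqref{eq:T}, $\|N\|^2\le3\eta\|N\|+4\eta^2$, which implies $\|N\|\le4\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Choose local bases in which $\phi=\operatorname{diag}(s_1,\dots,s_D)$ with $s_i\ge s$. The Schmidt decomposition across $AB:A'B'$ gives
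\[
M=X_0+N,\qquad X_0=\sqrt{1-\eps^2}\,\phi\otimes Y,\qquad N\in\phi^\perp\otimes Y^\perp,
\]
with $\|Y\|=1$ and $\|N\|=\eps$. Fix a minorant $K'$, and put $g=S[Y]-\ip Y{K'Y}\ge0$. We use the constants
\[
\tau=\frac s{4096},\qquad\kappa=\frac D{\tau s^2},\qquad r^2=\frac{2D^2\kappa}\tau,\qquad q=1+\kappa\eps^2 .
\]
The hypothesis says that $\eps\le r^{-2}$. In particular, $\eps^2\le\kappa\eps^2\le\tau$.

We first expand about $X_0$. The matrix $X_0(I+\ln|X_0|^2)$ is a sum of tensor products, each having $\phi$ as its first factor or $Y$ as its second. It is therefore orthogonal to $N$, as is $K'X_0$. Lemma~\ref{lem:taylor} and the inequality $(1-\eps^2)\ln(1-\eps^2)\le-\eps^2+\eps^4$ give
\begin{equation}
G(M)+\ip M{K'M}\le-(1-\eps^2)\bigl(S[\phi]+g\bigr)+(2+\tau)\eps^2+\mathbb E\,\ip N{(2\ln\sA_{t,u}+K')N}.
\label{eq:loc1}
\end{equation}

Next we dominate $\sA_{t,u}$ by an operator that acts on each block separately. Define positive definite $P,Q$ with $\|P\|=\|Q\|=1$ by
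\[
qP^2=YY^\dagger+\kappa\sum_eN_eN_e^\dagger,\qquad qQ^2=Y^\dagger Y+\kappa\sum_eN_e^\dagger N_e .
\]
The pinching inequality gives $NN^\dagger\le D\,I\otimes\sum_eN_eN_e^\dagger$. Since $I\le s^{-2}\phi^2$,
\[
X_tX_t^\dagger\le(1+\tau)\bigl(X_0X_0^\dagger+\tau^{-1}NN^\dagger\bigr)\le(1+\tau)q\,\phi^2\otimes P^2 ,
\]
and similarly $X_t^\dagger X_t\le(1+\tau)q\,\phi^2\otimes Q^2$. Put
\[
\sD_\theta:=-K'-2\ln\bigl(\theta\sL_P+(1-\theta)\sR_Q\bigr),\qquad\theta_{ij}(u):=\frac{us_i}{us_i+(1-u)s_j}.
\]
The square root and the logarithm are operator monotone, and $\ln[(1+\tau)q]\le2\tau$. Hence
\begin{equation}
\ip N{(2\ln\sA_{t,u}+K')N}\le2\tau\eps^2+\sum_{ij}\Bigl[2\|N_{ij}\|^2\ln\bigl(us_i+(1-u)s_j\bigr)-\ip{N_{ij}}{\sD_{\theta_{ij}(u)}N_{ij}}\Bigr].
\label{eq:loc2}
\end{equation}

It remains to bound $\sD_\theta$ from below on each block $N_e$. Write $\bar\theta=\min\{\theta,1-\theta\}$. Lemma~\ref{lem:log}, with a single block and $E=E'=0$, gives
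\begin{equation}
\ip T{\sD_\theta T}\ge\bar\theta\,\Omega(T;P,Q)\qquad\text{for every }T.
\label{eq:D}
\end{equation}
On $Y$ there is also an upper bound. We have $\sqrt q\,P\ge|Y^\dagger|$ and $\sqrt q\,Q\ge|Y|$, and the singular value decomposition gives $\ip Y{2\ln(\theta\sL_{|Y^\dagger|}+(1-\theta)\sR_{|Y|})Y}=G(Y)$. Therefore
\begin{equation}
\ip Y{\sD_\theta Y}\le g+\ln q\le g+\kappa\eps^2 .
\label{eq:DY}
\end{equation}

Fix $e$, and put $Z_l=Y+\ii^lrN_e$ and $w=\frac14\sum_l\Omega(Z_l;P,Q)$. Averaging Eq.~\eqref{eq:D} over the four phases gives
\begin{equation}
\ip Y{\sD_\theta Y}+r^2\ip{N_e}{\sD_\theta N_e}\ge\bar\theta w.
\label{eq:Dw}
\end{equation}
Since $N_e\perp Y$, we have $0\le\|Z_l\|-1\le r^2\eps^2\le\sqrt\kappa\,\eps$. Also $\nm{P-|Y^\dagger|}^2\le2-2q^{-1/2}\le\kappa\eps^2$, and likewise for $Q$ and $|Y|$. Lemma~\ref{lem:phase} thus applies to $Y$ and $rN_e$ with $\eta=2\sqrt w+2\sqrt\kappa\,\eps$. It gives $r^2\|N_e\|^2\le128(w+\kappa\eps^2)$. Combining this with Eqs.~\eqref{eq:DY} and~\eqref{eq:Dw},
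\[
\ip{N_e}{\sD_\theta N_e}\ge\frac{\bar\theta}{128}\|N_e\|^2-\frac{g+2\kappa\eps^2}{r^2}.
\]
For $\theta=\theta_e(u)$ we have $\bar\theta\ge s\min\{u,1-u\}$, and this lower bound has integral $s/4$. Summing over the $D^2$ blocks yields
\begin{equation}
\sum_e\int_0^1\ip{N_e}{\sD_{\theta_e(u)}N_e}\,du\ge8\tau\eps^2-\frac\tau{2\kappa}(g+2\kappa\eps^2)\ge7\tau\eps^2-\frac g2 .
\label{eq:loc3}
\end{equation}

Finally, $\Gamma_\phi$ is diagonal in the basis $\ket{ij}$, and $\|N_{ij}\|^2=\bra{ij}\rho_\perp\ket{ij}$. Equations~\eqref{eq:loc1}, \eqref{eq:loc2} and~\eqref{eq:loc3} therefore give
\[
G(M)+\ip M{K'M}\le-(1-\eps^2)S[\phi]-\tr\Gamma_\phi\rho_\perp-4\tau\eps^2-\bigl(\tfrac12-\eps^2\bigr)g .
\]
Drop the last term and take the supremum over $K'$.
\end{proof}

\subsection{Stability of nearby minorants}
\label{sec:stable}

A state that violates a nearby minorant must nearly saturate $K_0$. Proposition~\ref{prop:rigid} then places it within the range of Lemma~\ref{lem:local}, which excludes the violation.

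\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $\psi$ be pure on $AA':BB'$. Let $\Delta_i(\psi)$ be the quantity~\eqref{eq:Delta} with $A_iB_i$ as the first pair and all other systems as the second. Applying Eq.~\eqref{eq:mixed} successively to the pairs $j\ne i$ gives
\begin{equation}
\Delta(\psi)-\tr K_0\psi_{AB}\ge\Delta_i(\psi)-\tr K_{\rho_i}\psi_{A_iB_i}\ge0\qquad(1\le i\le k).
\label{eq:chain}
\end{equation}
Thus $K_0$ is stable.

Let $K$ be a minorant with $\|K-K_0\|_\infty\le\delta:=\nu^C$, and suppose that $\Delta(\psi)<\tr K\psi_{AB}$. The left side of Eq.~\eqref{eq:chain} is then at most $\delta$. Proposition~\ref{prop:rigid} gives a positive definite $\phi_i$ for each pair. Put $\phi_0=\bigotimes_i\phi_i$. Then $s_0^{-1}:=\|\phi_0^{-1}\|_\infty$ is moderate, and $h(\phi_0)=\sum_ih_{\rho_i}(\phi_i)$ is small. By the union bound, $1-\bra{\phi_0}\psi_{AB}\ket{\phi_0}$ is small.

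We next compare $\Gamma_{\phi_0}$ with $K_0$. Let $\chi\perp\phi_0$ be a Hermitian matrix with $\|\chi\|=1$. Equation~\eqref{eq:hessian} in Appendix~\ref{app:taylor} and the smoothness bound give, for $0<t\le s_0/2$,
\[
0\le\tfrac12\bigl[h(\phi_0+t\chi)+h(\phi_0-t\chi)\bigr]\le h(\phi_0)+t^2\ip\chi{(\Gamma_{\phi_0}-K_0)\chi}+mt^3 ,
\]
where $m$ is moderate. Choosing $t^3=h(\phi_0)+\delta$ shows that
\begin{equation}
\ip\chi{(\Gamma_{\phi_0}-K_0)\chi}\ge-\eta\|\chi\|^2\qquad\text{with $\eta$ small}.
\label{eq:second}
\end{equation}
Both $\Gamma_{\phi_0}$ and $K_0$ map Hermitian matrices to Hermitian matrices. Indeed, the first multiplies entries by a real symmetric array in an eigenbasis of $\phi_0$. The second is a real combination of the identity and the maps $X\mapsto I_i\otimes\tr_iX$. Splitting $\chi=\chi_1+\ii\chi_2$ into Hermitian parts therefore extends Eq.~\eqref{eq:second} to every complex $\chi\perp\phi_0$.

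Let $\phi$ be a top eigenvector of $\psi_{AB}$, with eigenvalue $1-\eps^2$. Then $\eps$ is small, and so is $\|\phi-\phi_0\|$ for a suitable phase. For $C$ large, Lemma~\ref{lem:local} applies with $s=s_0/2$. On the unit vectors within distance $s_0/2$ of $\phi_0$, the operator $\Gamma_\phi$ and the projector onto $\phi^\perp$ have moderate norms and moderate Lipschitz constants, again by functional calculus. Hence Eq.~\eqref{eq:second} remains true, with another small $\eta$, when $(\phi_0,K_0)$ is replaced by $(\phi,K)$. For $C$ large we have $\eta\le s/1024$. Lemma~\ref{lem:local} now gives
\[
\Delta(\psi)-\tr K\psi_{AB}\ge(1-\eps^2)\bigl(S[\phi]-\ip\phi{K\phi}\bigr)+\Bigl(\frac s{1024}-\eta\Bigr)\eps^2\ge0,
\]
because $K$ is a minorant. This contradicts the choice of $\psi$.
\end{proof}

\subsection{Imperfect depolarization: comparison and consequences}

\paragraph{Comparison with the entangled-fraction bound.}
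By Lemma~\ref{lem:contact}, a state in $\cS_d$ is, up to local unitaries, a mixture of vectors $\phi_j$ that are positive matrices. Its marginals are $\sum_jp_j\phi_j^2$ and the transpose of this matrix, so they have the same spectrum. Hence $\cS_d$ and the tensor products of such sets lie in the null set $\{\tr\rho_A^2=\tr\rho_B^2\}$. Almost every state covered by Theorem~\ref{thm:main} lies outside them.

For an example, take $0<p<d/(d+1)$ and send half of a pure state $\varphi$ through the depolarizing channel $\cD_{p,d}(X)=(1-p)X+p(\tr X)I/d$. Suppose that $\varphi$ is sufficiently close to $\Phi$ but not maximally entangled. The output is then entangled, and its marginals have different purities. Its cost equals its entanglement of formation and is strictly larger than the entangled-fraction bound for every choice of maximally entangled state.

\paragraph{Biased noise.}
The radius in Theorem~\ref{thm:main} shrinks as $\rho_{p,d}$ approaches $\Phi$. The tolerated bias of the noise does not.

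\begin{corollary}
\label{cor:noise}
There is a universal constant $C$ such that the following holds for $d\ge3$ and $0<\vartheta\le1/2$. If $\omega$ is a $d\times d$ state with $\|\omega-I/d^2\|_1\le(\vartheta/d)^C$, then
\[
\rho=(1-p)\Phi+p\,\omega,\qquad 0\le p\le\frac d{d+1}-\vartheta,
\]
is strongly superadditive, and $\Ec(\rho)=\Ef(\rho)$.
\end{corollary}

\begin{proof}
The fidelity $f$ of $\rho_{p,d}$ satisfies $f-1/d\ge8\vartheta/9$, whereas separable states have fidelity at most $1/d$. Since $\Ef$ dominates the relative entropy of entanglement~\cite{VP}, Pinsker's inequality gives $\Ef(\rho_{p,d})\ge2(f-1/d)^2\ge\vartheta^2$. For $p\ge1/10$ we thus have $\nu(\rho_{p,d})\ge(\vartheta/d)^4$, and Theorem~\ref{thm:main} applies.

For $p<1/10$, take $\rho_0=\rho_{1/10,d}$. The function $p\mapsto\Ef(\rho_{p,d})$ is affine on $[0,(d-2)^2/(d^2-1)]\supseteq[0,1/8]$~\cite{TV,FL}. Hence $K_0$ also supports $\Ef$ at $\Phi$, which settles $p=0$. For $p>0$, write
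\[
\rho=(1-10p)\Phi+10p\,\rho',\qquad\rho'=\tfrac9{10}\Phi+\tfrac1{10}\omega,
\]
and let $K$ support $\Ef$ at the full-rank state $\rho$. Then $\tr K\rho\ge\tr K_0\rho$ and $\tr K\Phi\le\tr K_0\Phi$, so $\tr K\rho'\ge\tr K_0\rho'$. Lemma~\ref{lem:support}, applied to $\rho'$, and Proposition~\ref{prop:stable} show that $K$ is stable.
\end{proof}

\paragraph{Channel simulation.}
For a channel $\cN$, let $\Ef(\cN)$ be the maximum of $\Ef((\operatorname{id}\otimes\cN)(\varphi))$ over pure inputs $\varphi$. Let $E_{\rm par}(\cN)$ and $E_{\rm seq}(\cN)$ be its parallel and sequential simulation costs~\cite{BBCW,Wilde}. By Ref.~\cite{BBCW} and Ref.~\cite[Lemma~4]{AF}, every finite-dimensional channel satisfies
\begin{equation}
\lim_{n\to\infty}\frac1n\Ef(\cN^{\otimes n})=E_{\rm par}(\cN)\le E_{\rm seq}(\cN)\le\Ef(\cN).
\label{eq:channel}
\end{equation}

\begin{corollary}
\label{cor:channel}
Let $\cD=\bigotimes_{i=1}^k\cD_{p_i,d_i}$ with $d_i\ge2$ and $0<p_i<d_i/(d_i+1)$. Every channel $\cN$ with the same input and output spaces that is sufficiently close to $\cD$ satisfies
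\[
E_{\rm par}(\cN)=E_{\rm seq}(\cN)=\Ef(\cN).
\]
\end{corollary}

\begin{proof}
The Choi state of $\cD$ is $\rho_0=\bigotimes_i\rho_{p_i,d_i}$. Take a product of optimal decompositions of its factors, and conjugate the members by a Haar-random product unitary $\bigotimes_iU_i$. This gives an invariant ensemble $\mu$ for $\rho_0$. It is optimal by Theorem~\ref{thm:main}, and its members are invertible by Lemma~\ref{lem:contact}.

Up to an isometry on the reference, a pure input has matrix $\sqrt\sigma$ for a density matrix $\sigma$. Its output under $\cD$ has entanglement of formation at most $v(\sigma):=D\int S[\sqrt\sigma\,\phi]\,d\mu(\phi)$, with equality at $\sigma=I/D$. The integrand is the homogeneous extension of the von Neumann entropy, evaluated at $\phi^\dagger\sigma\phi$. As $\phi$ is invertible, $v$ is strictly concave on density matrices. It is also invariant under conjugation by product unitaries, so its only maximizer is $I/D$.

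Thus $I/D$ is the only optimal input for $\cD$. By compactness and continuity, an optimal output $\rho$ of $\cN$ tends to $\rho_0$ as $\cN\to\cD$. For $\cN$ close enough, Theorem~\ref{thm:main} and Eq.~\eqref{eq:channel} give $E_{\rm par}(\cN)\ge\Ec(\rho)=\Ef(\rho)=\Ef(\cN)$.
\end{proof}

\section{Conclusion}

Collective preparation gives no asymptotic saving anywhere in a ball around a full-rank entangled state that saturates the entangled-fraction bound, or around a product of such states. In every dimension $d\times d$, the cost is therefore a one-copy optimization on a set of entangled states of positive volume. The same holds for the simulation costs of channels close to the depolarizing channels of Corollary~\ref{cor:channel}.

The result is local. We have not computed the universal exponent, the radius tends to zero at the separability threshold, and we give no closed form for $\Ef$ inside the balls. Our argument does not settle whether $\Ec=\Ef$ for every depolarized pure state, or for Werner states with $d\ge3$.

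\begin{thebibliography}{99}
\small
\bibitem{AF} G.~Adesso and K.~Fang. Entanglement cost of all qubit--qudit states. arXiv:2612.26557, 2026.
\bibitem{AlF} R.~Alicki and M.~Fannes. Continuity of quantum conditional information. \emph{J. Phys. A} 37:L55, 2004.
\bibitem{AY} H.~Araki and S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Commun. Math. Phys.} 81:89, 1981.
\bibitem{AB} K.~M.~R. Audenaert and S.~L. Braunstein. On strong superadditivity of the entanglement of formation. \emph{Commun. Math. Phys.} 246:443, 2004.
\bibitem{BCL} K.~Ball, E.~A. Carlen, and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115:463, 1994.
\bibitem{BBCW} M.~Berta, F.~G.~S.~L. Brand\~ao, M.~Christandl, and S.~Wehner. Entanglement cost of quantum channels. \emph{IEEE Trans. Inf. Theory} 59:6779, 2013.
\bibitem{Dong} D.-D. Dong, X.-K. Song, L.~Ye, G.~Adesso, and D.~Wang. Entanglement cost of an arbitrary state of two qubits. arXiv:2611.40180, 2026.
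\bibitem{Fang} K.~Fang. Entanglement cost of quantum depolarization. arXiv:2610.00187, 2026.
\bibitem{FL} S.-M. Fei and X.~Li-Jost. $R$ function related to entanglement of formation. \emph{Phys. Rev. A} 73:024302, 2006.
\bibitem{Goel} D.~Goel. One local qubit forces universal additivity and single-letter classical capacities. Zenodo, 2026.
\bibitem{GF} G.~Gour and S.~Friedland. The minimum entropy output of a quantum channel is locally additive. \emph{IEEE Trans. Inf. Theory} 59:603, 2013.
\bibitem{Hastings} M.~B. Hastings. Superadditivity of communication capacity using entangled inputs. \emph{Nat. Phys.} 5:255, 2009.
\bibitem{HHT} P.~M. Hayden, M.~Horodecki, and B.~M. Terhal. The asymptotic entanglement cost of preparing a quantum state. \emph{J. Phys. A} 34:6891, 2001.
\bibitem{Lin} D.~Lin. Entanglement cost of every two-qubit state. Hexagon 2612.00490, 2026.
\bibitem{RX} \'E.~Ricard and Q.~Xu. A noncommutative martingale convexity inequality. \emph{Ann. Probab.} 44:867, 2016.
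\bibitem{Shor} P.~W. Shor. Equivalence of additivity questions in quantum information theory. \emph{Commun. Math. Phys.} 246:453, 2004.
\bibitem{SBT} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. \emph{Commun. Math. Phys.} 352:37, 2017.
\bibitem{Tang} Z.~Tang, C.~Zhu, G.~Bai, and X.~Wang. Classical capacity and entanglement cost of the amplitude damping channel. arXiv:2609.28592, 2026.
\bibitem{TV} B.~M. Terhal and K.~G.~H. Vollbrecht. Entanglement of formation for isotropic states. \emph{Phys. Rev. Lett.} 85:2625, 2000.
\bibitem{VP} V.~Vedral and M.~B. Plenio. Entanglement measures and purification procedures. \emph{Phys. Rev. A} 57:1619, 1998.
\bibitem{VDC} G.~Vidal, W.~D\"ur, and J.~I. Cirac. Entanglement cost of bipartite mixed states. \emph{Phys. Rev. Lett.} 89:027901, 2002.
\bibitem{XWang} Ximing Wang. The antisymmetric Werner state costs one ebit in every dimension. Public manuscript, 2026, as cited in~\cite{ZW}.
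\bibitem{Wilde} M.~M. Wilde. Entanglement cost and quantum channel simulation. \emph{Phys. Rev. A} 98:042338, 2018.
\bibitem{Wootters} W.~K. Wootters. Entanglement of formation of an arbitrary state of two qubits. \emph{Phys. Rev. Lett.} 80:2245, 1998.
\bibitem{YHHS} D.~Yang, M.~Horodecki, R.~Horodecki, and B.~Synak-Radtke. Irreversibility for all bound entangled states. \emph{Phys. Rev. Lett.} 95:190501, 2005.
\bibitem{ZF} M.~Zhang and K.~Fang. Classical capacity of low-noise quantum channels. arXiv:2612.28529, 2026.
\bibitem{ZW} G.~Zhen and X.~Wang. Strong additivity of minimum output von Neumann entropy for all qubit-input channels. arXiv:2612.35180, 2026.
\end{thebibliography}

\appendix
\section{Calculations for the second-order bound}
\label{app:taylor}

We prove Lemma~\ref{lem:taylor}. The function $\gamma$ is even, continuously differentiable on $\mathbb R$, and smooth away from zero. Moreover,
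\[
G(X)=\tfrac12\tr\gamma(\widehat X),\qquad\widehat X=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix}.
\]
Hence $G$ is continuously differentiable everywhere and smooth at invertible matrices. At an invertible $X$, its derivative in the direction $N$ is $2\operatorname{Re}\ip{X(I+\ln|X|^2)}N$.

For the second derivative, choose row and column bases in which $X=\operatorname{diag}(x_i)$ with $x_i>0$, and put $N^\pm=(N\pm N^\dagger)/2$ in these bases. The matrix $\widehat X$ has eigenvalues $\pm x_i$, with eigenvectors $(\ket i,\pm\ket i)/\sqrt2$. The divided-difference formula for trace functions gives
\begin{equation}
\frac{d^2}{dt^2}G(X+tN)\Big|_{t=0}=\sum_{ij}\left[\frac{\gamma'(x_i)-\gamma'(x_j)}{x_i-x_j}\,|N^+_{ij}|^2+\frac{\gamma'(x_i)+\gamma'(x_j)}{x_i+x_j}\,|N^-_{ij}|^2\right];
\label{eq:hessian}
\end{equation}
compare Ref.~\cite{GF}. The first coefficient, interpreted as a derivative when $x_i=x_j$, equals
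\[
\int_0^1\gamma''\bigl(ux_i+(1-u)x_j\bigr)\,du=6+4\int_0^1\ln\bigl(ux_i+(1-u)x_j\bigr)\,du .
\]
If $X>0$ and $N$ is Hermitian, only this coefficient occurs. The second derivative is then $2\ip N{(I-\Gamma_X)N}$, as used in Section~\ref{sec:stable}.

In general the second coefficient is at most the first, because $\gamma'(x)/x$ is increasing for $x>0$. Both coefficients are symmetric in $i$ and $j$. Whenever $X_t$ is invertible, it follows that
\begin{equation}
\frac{d^2}{dt^2}G(X_t)\le6\|N\|^2+4\int_0^1\ip N{\ln(\sA_{t,u})N}\,du.
\label{eq:hessbound}
\end{equation}
Since $X_0$ is invertible, $\det X_t$ has finitely many zeros. The first derivative of $G(X_t)$ is continuous across these zeros, and Eq.~\eqref{eq:hessbound} bounds the second derivative from above uniformly on the rest of $[0,1]$. The first derivative is therefore absolutely continuous. Taylor's formula with integral remainder, together with Eq.~\eqref{eq:hessbound}, gives Eq.~\eqref{eq:taylor}.\qed

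\end{document}
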